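# Sequential Convexifiability Is EXPTIME-Complete in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential convexification treats the disjunctions of a disjunctive program one at a time and takes a convex hull after each. Balas proved that it ends with the convex hull of the feasible set if the program is facial. Balas, Tama and Tind found the exact condition for all the intermediate hulls to be correct. We determine the complexity of deciding whether the final hull is correct. For rational linear disjunctions over a polytope, this problem is EXPTIME-complete, even when the polytope is a simplex of dimension 34 and each disjunction has at most two terms. Hence, unconditionally, it has no polynomial-time algorithm, although in fixed dimension the convex hull itself can be computed in polynomial time.

Deciding whether some ordering of the disjunctions works is EXPTIME-complete in dimension 36. Deciding whether $k$ passes suffice, with $k$ in binary, is 2-EXPTIME-complete in dimension 37. For one pass in a given order, the problem is already PP-hard in dimension 3 and PSPACE-hard in dimension 4. The two EXPTIME-completeness results also hold for mixed integer programs in which the number of integer variables is part of the input.

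## 0. Introduction

Let $P\subseteq\mathbb R^n$ be a rational polytope given by inequalities. Let $D_1,\dots,D_m$ be disjunctions, that is, finite unions of rational closed halfspaces, called their terms. Sequential convexification tries to obtain the convex hull of $F=P\cap D_1\cap\dots\cap D_m$ from the recursion

$$K_0=P,\qquad K_j=\operatorname{conv}(K_{j-1}\cap D_j),\quad j=1,\dots,m.$$

We always have $K_m\supseteq\operatorname{conv}F$. We say that the procedure *succeeds* if $K_m=\operatorname{conv}F$.

How can one tell from the data whether it will succeed? Balas [1974, 1979] showed that it does, in every order, if each term intersects $P$ in a face. This covers mixed 0-1 programs. Balas, Tama and Tind [1986] sought a condition that is also necessary, and introduced the Constraint Boundary Condition. It holds at every step if and only if $K_j=\operatorname{conv}(P\cap D_1\cap\dots\cap D_j)$ for every $j$. However, an error made at one step can be cut away at a later one, so the procedure may succeed when their condition fails. They also observed that the condition depends on the ordering, so that ruling the procedure out might require a search through exponentially many orderings.

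We show that no efficiently testable condition characterizes success, either for a given ordering or for the best one. Both questions are complete for deterministic exponential time, even for two-term disjunctions over a simplex of fixed dimension. The resulting lower bound needs no unproved hypothesis. For a given ordering of $m$ such disjunctions, the running time must be exponential in $m$.

In fixed dimension, both $\operatorname{conv}F$ and the Constraint Boundary Condition can be handled in polynomial time. Thus the relaxation $K_m$ is provably harder to optimize over than the nonconvex set it relaxes.

The reason is that a constant number of steps can make two independent copies of a polytope and connect the output of one to the input of the other. If the polytope describes one step of a computation, then $O(r)$ disjunctions produce a polytope that describes $2^r$ steps.

Later work on nonfacial problems has mostly concerned repeating or modifying the procedure. Owen and Mehrotra [2001] and Averkov [2011] proved that repeated convexification converges in the limit. Basu, Conforti, Di Summa and Jiang [2020] give examples in which it never terminates, or needs exponentially many steps. Chen, Küçükyavuz and Sen [2011] obtain a finite procedure by using a tree of disjunctions, and Aprile, Conforti and Di Summa [2021] study sequential convexification of binary reformulations. Hardness results for cutting plane closures, such as that of Caprara and Letchford [2003], concern the search for a disjunction in variable dimension. Here all the disjunctions are listed. We know of no earlier classification of the problems considered below.

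Several of our tools are borrowed.

- The encoding of a Turing machine by a piecewise affine map of the plane is due to Moore [1990] and to Koiran, Cosnard and Garzon [1994].
- Balaji, Kiefer, Novotný, Pérez and Shirmohammadi [2019] removed subtractions by means of a common offset, in proving value iteration EXPTIME-complete in variable dimension.
- Tarasov and Vyalyi [2005] compared two monotone computations by pairing a primal program with a dual one.
- Squaring a relation while mentioning it only once goes back to Stockmeyer and Meyer [1973]. Our geometric version uses the Cayley trick, which exhibits a Minkowski sum as a section of a convex hull.

Section 1 constructs the squaring operation. Section 2 proves the main theorem and its versions for a free ordering and for repeated passes. Section 3 treats dimensions two, three and four. Section 4 carries the results over to integer programming, and shows which part of the usual 0-1 reformulation makes the procedure work. For the complexity classes we refer to Papadimitriou [1994]. Throughout, $L$ is the length of the input and $\mathbf 1$ is a vector of ones.

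## 1. A Basic Construction

We work first in the nonnegative orthant, and pass to a simplex at the end of the section. An *upper set* is a set ${\uparrow}X=X+\mathbb R^n_+$, where $X\subseteq\mathbb R^n_+$ is a possibly empty polytope, called a *generator*. A disjunction

$$ax\ge b\ \vee\ a'x\ge b'$$

is *admissible* if no variable has a negative coefficient in both terms. A single inequality is regarded as an admissible disjunction whose second term is $0\ge1$.

For an upper set $Q$ and an admissible disjunction $D$, define

$$Q[D]=\operatorname{conv}(Q\cap D)+\mathbb R^n_+ .$$

This is an upper set contained in $Q$. A list of disjunctions acts on $Q$ by applying its members in turn. This action commutes with translations.

Let $X\subseteq[0,1]^d\times[0,1]^d$ be a polytope. We think of $(x,v)\in X$ as having input $\mathbf 1-x$ and output $v$. For $N\ge1$, let $X^{(N)}$ be the polytope of all pairs $(x^1,v^N)$ that arise from chains

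$$(x^t,v^t)\in X\quad(1\le t\le N),\qquad v^t+x^{t+1}\le\mathbf 1\quad(1\le t<N).$$

Then $(X^{(N)})^{(2)}=X^{(2N)}$.

**Theorem 1.1.** *For every $d$ there is a list $S$ of $12d+5$ admissible disjunctions in $\mathbb R^{4d+2}$ which, for every polytope $X\subseteq[0,1]^{2d}$, transforms*

$${\uparrow}(X\times\{0\})\quad\text{into}\quad 2\cdot\mathbf 1+{\uparrow}(X^{(2)}\times\{0\}).$$

The list does not depend on $X$, so translates of it can be applied repeatedly, however complicated the generator becomes. The proof uses four rules.

**Lemma 1.2.** *Let $Q={\uparrow}X$, and let $\ell$ be an affine function whose linear coefficients are nonnegative.*

*(a) If $\ell$ does not involve $x_i$, then $Q[x_i\ge\ell(x)]$ is generated by the convex hull of the image of $X$ under the assignment $x_i:=\max\{x_i,\ell(x)\}$.*

*(b) $Q[\ell(x)\le\beta]={\uparrow}(X\cap\{\ell\le\beta\})$.*

*(c) $Q[\ell(x)\ge\beta]=Q\cap\{\ell\ge\beta\}$.*

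*(d) For a disjunction with terms $H,H'$, we have $Q[H\cup H']=\operatorname{conv}(Q[H]\cup Q[H'])$.*

*Proof.* In (a), the image of a point $x\in X$ lies in $Q$ and satisfies the inequality. If $y\ge x$ satisfies the inequality, then $y_i\ge\ell(y)\ge\ell(x)$, so $y$ dominates that image. In (b), $y\ge x$ and $\ell(y)\le\beta$ imply $\ell(x)\le\beta$. In (c), the intersection is already closed under adding $\mathbb R^n_+$. Rule (d) holds because adding $\mathbb R^n_+$ commutes with unions and convex hulls. ∎

*Proof of Theorem 1.1.* Write the variables as $(x,v,x',v',s,t)$, where $x,v,x',v'\in\mathbb R^d$. The list consists of the following lines, read from left to right. Each entry containing $i$ is applied for $i=1,\dots,d$.

1. $x'_i\ge x_i;\quad v'_i\ge v_i$.
2. $s\ge1\vee t\ge1$.
3. $(s\le0\vee x'_i\ge1);\quad(s\le0\vee v'_i\ge1);\quad(t\le0\vee x_i\ge1);\quad(t\le0\vee v_i\ge1)$.
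4. $s\le\frac12;\quad t\le\frac12$.
5. $v_i+x'_i\le\frac32$.
6. $x'_i\ge2x_i;\quad x_i\ge x'_i+1;\quad v_i\ge2v'_i+1$.
7. $x'_i\ge2;\quad v'_i\ge2;\quad s\ge2;\quad t\ge2$.

All of these are admissible. By rules (a) and (d), lines 1 and 2 produce the generator $\operatorname{conv}(Y_1\cup Y_2)$, where

$$Y_1=\{(p,p,1,0):p\in X\},\qquad Y_2=\{(p',p',0,1):p'\in X\}.$$

Consider the disjunction $s\le0\vee x'_i\ge1$. Its first term gives ${\uparrow}Y_2$ by rule (b). Its second term sets $x'_i=1$ in both $Y_1$ and $Y_2$, and the modified $Y_2$ lies in ${\uparrow}Y_2$. By rule (d), the net effect is to set $x'_i=1$ in $Y_1$ only. The other disjunctions of line 3 act in the same way. After that line we have

$$Y_1=\{(p,\mathbf 1,1,0):p\in X\},\qquad Y_2=\{(\mathbf 1,p',0,1):p'\in X\}.$$

Since $s+t=1$ on their convex hull, line 4 leaves the generator

$$\tfrac12Y_1+\tfrac12Y_2=\left\{\left(\tfrac{\mathbf 1+p}2,\tfrac{\mathbf 1+p'}2,\tfrac12,\tfrac12\right):p,p'\in X\right\}.$$

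Here $p=(x^1,v^1)$ and $p'=(x^2,v^2)$ vary independently. Line 5 imposes $v^1+x^2\le\mathbf 1$. In lines 6 and 7, each right-hand side is at least the current value of the variable on the left, so rule (a) overwrites that variable. Line 6 gives

$$x'=\mathbf 1+x^1,\qquad x=2\cdot\mathbf 1+x^1,\qquad v=2\cdot\mathbf 1+v^2.$$

Line 7 sets all coordinates other than $x$ and $v$ to 2. ∎

Next we show that $Q\mapsto Q[D]$ is an ordinary step of sequential convexification, viewed through a projective transformation. Let

$$\Sigma=\{(x_0,x)\in\mathbb R^{n+1}_+:x_0+\mathbf 1x=1\},\qquad E=\Sigma\cap\{x_0=0\}.$$

By eliminating $x_0$ we may regard $\Sigma$ as a simplex in $\mathbb R^n$. For an upper set $Q$, put

$$\hat Q=E\cup\left\{\frac{(1,x)}{1+\mathbf 1x}:x\in Q\right\}.$$

This is a polytope. It equals $\Sigma$ if $Q=\mathbb R^n_+$, and it equals $E$ exactly when $Q=\emptyset$. Let $\hat D$ be obtained from $D$ by replacing each term $ax\ge b$ with $ax\ge bx_0$. In particular, the term $0\ge1$ becomes $x_0\le0$.

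**Lemma 1.3.** *If $D$ is admissible, then $\hat D$ contains the vertices of $E$, and $\operatorname{conv}(\hat Q\cap\hat D)=\widehat{Q[D]}$.*

*Proof.* The first claim restates admissibility. It follows that the convex cone generated by $\hat Q\cap\hat D$ is also generated by $\{1\}\times(Q\cap D)$ together with $\{0\}\times\mathbb R^n_+$. Its section at $x_0=1$ is $Q[D]$, and its section at $x_0=0$ is $\mathbb R^n_+$. Intersecting the cone with $\Sigma$ gives the result. ∎

**Corollary 1.4.** *Suppose that a list of $m$ admissible disjunctions transforms $\mathbb R^n_+$ into $Q$. Let $\rho$ be a positive integer such that $Q$ is empty or contains $\rho\mathbf 1$. From the list and $\rho$ one can construct in polynomial time $m+3$ disjunctions over $\Sigma$, each with at most two terms, such that $F=\emptyset$ and the procedure succeeds if and only if $Q=\emptyset$.*

*Proof.* Append $x_1\le\rho$ and then $x_1\ge\rho+1$ to the list. Replace each $D$ by $\hat D$. Finally, append the one-term disjunction $\mathbf 1x\le(n\rho+1)x_0$.

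A point with $x_0>0$ violates one of the first two new constraints, and a point of $E$ violates the third. Hence $F=\emptyset$. If $Q=\emptyset$, then by Lemma 1.3 the last constraint is applied to $E$ and leaves nothing. Otherwise the point of $\Sigma$ corresponding to $(\rho+1,\rho,\dots,\rho)$ survives. ∎

## 2. The Complexity of the Procedure

We now state the main result.

**Theorem 2.1.** *(a) Deciding whether sequential convexification succeeds in a given order is EXPTIME-complete. It remains so when $P$ is the standard simplex in $\mathbb R^{34}$ and each disjunction has at most two terms.*

*(b) This restricted problem can be solved in time $2^{O(m)}L^{O(1)}$. There is a constant $\delta>0$ such that no deterministic Turing machine solves it in time $2^{\delta m}L^{O(1)}$.*

To apply Theorem 1.1 we need a polytope whose powers describe a computation. Let $\mathcal M$ be a deterministic one-tape Turing machine. We assume that it erases its tape before entering its accepting state, and that a halted configuration stays unchanged.

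**Lemma 2.2.** *There is a rational polytope $X\subseteq[0,1]^8\times[0,1]^8$, depending only on $\mathcal M$, with the following property. From an input word $w$ one can compute in polynomial time a system $Z_w$ of six inequalities $ay\le\beta$, with $a\ge0$, $\beta\ge0$ and total length $O(|w|+1)$, such that for every $N\ge1$,*

$$X^{(N)}\text{ contains a solution of }Z_w\iff\mathcal M\text{ accepts }w\text{ within }N\text{ steps}.$$

*Proof.* We first encode the configurations in the plane. After padding, let both the states and the tape symbols be $0,\dots,c-1$, where 0 is the accepting state and also the blank. Put $b=4c$. Consider a configuration with state $q$, scanned symbol $r_0$, symbols $r_1,r_2,\dots$ to its right, and symbols $l_0,l_1,\dots$ to its left. Encode it by $z=(\xi,\eta)\in[0,c^2]^2$, where

$$\xi=cq+\sum_{j\ge0}l_jb^{-j},\qquad\eta=\sum_{j\ge0}r_jb^{-j}.$$

Its *type* is the integer point $\alpha=(cq+l_0,r_0)$. We have $z\in\alpha+[0,\frac14]^2$. A configuration reached by $\mathcal M$ is accepting if and only if $\xi=0$.

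If the machine writes $a$ and enters state $q'$, the next configuration is

$$\left(cq'+a+\frac{\xi-cq}b,\ b(\eta-r_0)\right)\quad\text{or}\quad\left(cq'+b(\xi-cq-l_0),\ l_0+\frac{a+\eta-r_0}b\right),$$

according as the head moves right or left. Thus on configurations of type $\alpha$, one step is an affine map $f_\alpha=(f^1_\alpha,f^2_\alpha)$. For halting types it is the identity.

Define $h_\alpha(z)=2\alpha z-\|\alpha\|^2$. If $z$ has type $\alpha$ and $\alpha'$ is another type, then

$$h_\alpha(z)-h_{\alpha'}(z)=\|z-\alpha'\|^2-\|z-\alpha\|^2\ge\tfrac12.\tag{2.1}$$

Next we replace the step map by a monotone convex map of $\mathbb R^4$. Say that $u$ *represents* $z$ if $u=\lambda(z,1,0)+\mu\mathbf 1$ with $\lambda>0$. For an affine function $\psi$ on the plane, let $\tilde\psi$ be the linear form on $\mathbb R^4$ that takes the value $\lambda\psi(z)$ at every such $u$. Define $4\times4$ matrices $M_\alpha$ by

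$$M_\alpha u=\gamma\Big[\big(\tilde f^1_\alpha(u),\ \tilde f^2_\alpha(u),\ u_3-u_4,\ 0\big)+\big(\Lambda\tilde h_\alpha(u)+\Lambda'\,\mathbf 1u\big)\mathbf 1\Big].$$

The positive rational constants are chosen in the following order:

- $\Lambda/2$ bounds all the differences $|f^i_\alpha-f^i_{\alpha'}|$ on $[0,c^2]^2$.
- $\Lambda'$ makes all the matrix entries nonnegative.
- $\gamma$ makes all the row sums at most 1.

Let $\varphi(u)=\max_\alpha M_\alpha u$, the maximum being taken in each coordinate. Then $\varphi$ is monotone and maps $[0,1]^4$ into itself. If $u$ represents a configuration $z$ of type $\alpha$, then (2.1) and the choice of $\Lambda$ give $\varphi(u)=M_\alpha u$. This vector represents $f_\alpha(z)$.

Let $z^0$ be the initial configuration on $w$, and put

$$u^0=c^{-2}(z^0,1,0),\qquad u^t=\varphi(u^{t-1}).$$

Then $u^t\in[0,1]^4$ represents the configuration at time $t$, whose type we denote by $\alpha_t$. The difference $u^t_1-u^t_4$ is a positive multiple of the coordinate $\xi\ge0$ of that configuration. Therefore

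$$\mathcal M\text{ accepts }w\text{ within }N\text{ steps}\iff u^N_1\le u^N_4.\tag{2.2}$$

It remains to express the two sides of this inequality by polytopes. For the left side, let

$$A=\{(x,v)\in[0,1]^8:v\ge M_\alpha(\mathbf 1-x)\text{ for all }\alpha\}.$$

In a chain for $A$ with $x^1\le\mathbf 1-u^0$, monotonicity gives $v^t\ge u^t$ for every $t$. The chain $(x^t,v^t)=(\mathbf 1-u^{t-1},u^t)$ attains equality. Hence

$$\min\{v_1:(x,v)\in A^{(N)},\ x\le\mathbf 1-u^0\}=u^N_1.\tag{2.3}$$

For the right side, let $\Delta$ be the set of row vectors $\pi\in\mathbb R^4_+$ with $\pi\mathbf 1\le1$. Each map $\pi\mapsto\pi M_\alpha$ sends $\Delta$ into itself. Let

$$B=\operatorname{conv}\bigcup_\alpha\{(\mathbf 1-\pi M_\alpha,\ \pi):\pi\in\Delta\}\subseteq[0,1]^8.$$

Every $(\bar x,\bar v)\in B$ satisfies $(\mathbf 1-\bar x)u\le\bar v\,\varphi(u)$ for all $u$. Along a chain for $B$ we therefore have

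$$(\mathbf 1-\bar x^1)u^0\le\bar v^1u^1\le(\mathbf 1-\bar x^2)u^1\le\dots\le\bar v^Nu^N.$$

If the first three coordinates of $\bar v^N$ vanish, the last expression is at most $u^N_4$. To obtain equality throughout, take

$$\pi^N=(0,0,0,1),\qquad\pi^{t-1}=\pi^tM_{\alpha_{t-1}},\qquad(\bar x^t,\bar v^t)=(\mathbf 1-\pi^{t-1},\pi^t).$$

Hence

$$\min\{\bar xu^0:(\bar x,\bar v)\in B^{(N)},\ \bar v_1+\bar v_2+\bar v_3\le0\}=\mathbf 1u^0-u^N_4.\tag{2.4}$$

Let $X$ consist of the points $((x,\bar x),(v,\bar v))$ with $(x,v)\in A$ and $(\bar x,\bar v)\in B$. Then $X^{(N)}$ is the corresponding product of $A^{(N)}$ and $B^{(N)}$. Let $Z_w$ be the system

$$x\le\mathbf 1-u^0,\qquad\bar v_1+\bar v_2+\bar v_3\le0,\qquad v_1+\bar xu^0\le\mathbf 1u^0.$$

By (2.3) and (2.4), it has a solution in $X^{(N)}$ exactly when $u^N_1\le u^N_4$. Now apply (2.2). ∎

*Proof of Theorem 2.1.* We begin with the upper bounds. Each vertex of $\operatorname{conv}F$ is a vertex of a polytope obtained by selecting one term from every disjunction. It is therefore determined by $n$ hyperplanes of the input. Enumerating these points, and then the hyperplanes through the feasible ones, gives an inequality description of $\operatorname{conv}F$ in time $L^{O(n^2)}$.

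The cone over $K_j$ is the Minkowski sum of the cones over the sets $K_{j-1}\cap H$, where $H$ runs through the terms of $D_j$. Here the cone over the empty set is $\{0\}$. This is the description of the hull of a union given by Balas [1974]. Unfolding the recursion represents $K_m$ by a linear system with one vector variable for each node of a tree of depth $m$. The tree has at most $2^L$ leaves, and at most $2^m$ leaves for two-term disjunctions. We test each inequality of $\operatorname{conv}F$ by linear programming over this system. Both upper bounds follow.

For hardness, let $\mathcal M$ halt on $w$ within $2^r$ steps. Take $X$ and $Z_w$ from Lemma 2.2, and take $S$ from Theorem 1.1 with $d=8$. Starting from $\mathbb R^{34}_+$, apply the following constraints.

1. Apply a fixed system of inequalities describing ${\uparrow}(X\times\{0\})$. These are lower bounds with nonnegative coefficients, so by rule (c) they produce that set.
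2. For $j=0,\dots,r-1$, apply $S$ translated by $2j\mathbf 1$. By Theorem 1.1 the result is $2r\mathbf 1+{\uparrow}(X^{(2^r)}\times\{0\})$.
3. Apply $Z_w$ translated by $2r\mathbf 1$.

By rule (b) and Lemma 2.2, the final upper set is empty if $\mathcal M$ rejects $w$. If $\mathcal M$ accepts $w$, it contains $(2r+1)\mathbf 1$. Corollary 1.4 now gives a program over the simplex, with $m=O(r)$, on which the procedure succeeds if and only if $\mathcal M$ rejects $w$. The construction takes time polynomial in $r$ and $|w|$. Since EXPTIME is closed under complement, (a) follows.

By the time hierarchy theorem of Hartmanis and Stearns [1965], some language is decidable in time $2^{O(|w|)}$ but not in time $O(2^{|w|})$. For this language our reduction has $m\le C|w|$, with $C$ a constant. An algorithm with running time $2^{\delta m}L^{O(1)}$ and $\delta<1/C$ would decide the language in time $O(2^{|w|})$. This proves (b). ∎

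The theorem separates success from correctness at every step. In fixed dimension, the first paragraph of the proof computes each hull $\operatorname{conv}(P\cap D_1\cap\dots\cap D_j)$ in polynomial time. One can then check in polynomial time whether a single step leads from each of these hulls to the next. By Theorem 1.1 of Balas, Tama and Tind [1986], this tests the Constraint Boundary Condition. No modification of that condition can characterize success and still be testable in polynomial time. A characterization testable even in polynomial space would imply PSPACE = EXPTIME.

The emptiness of $F$ in our instances is a convenience. If the last constraint in Corollary 1.4 is dropped, then $\operatorname{conv}F$ is the facet $E$ and the answer is unchanged.

We turn to the choice of an ordering. If $\Phi$ is a face of $P$ and $Y\subseteq P$, then

$$(\operatorname{conv}Y)\cap\Phi=\operatorname{conv}(Y\cap\Phi).\tag{2.5}$$

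Thus the procedure runs on each face independently of the rest of $P$. We use an additional edge to force the order.

**Theorem 2.3.** *Deciding whether the procedure succeeds for at least one ordering of the disjunctions is EXPTIME-complete. It remains so when $P$ is the standard simplex in $\mathbb R^{36}$, each disjunction has two terms, and $F$ is a single vertex of $P$.*

*Proof.* Trying all $m!$ orderings takes exponential time.

For hardness, take an instance constructed in Theorem 2.1. Write its constraints as $a_jy\ge0\vee a'_jy\ge0$ in the coordinates $y=(x_0,x)$, repeating the term of the last one. Add two coordinates, and let

$$P=\{(y,p,q)\ge0:\mathbf 1y+p+q=1\}.$$

For $j=1,\dots,m$, let the new $j$th constraint be

$$a_jy+mq-j(p+q)\ge0\quad\vee\quad a'_jy-mq+(j-\tfrac32)(p+q)\ge0.$$

Let constraint $m+1$ be $p+q\le0\vee p+q\ge1$. Its solutions in $P$ form two faces: the face $\Phi_1$ on which $p=q=0$, and the edge $\Phi_2$ on which $y=0$. On $\Phi_1$ we have the original instance.

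Parametrize $\Phi_2$ by $\theta=mq\in[0,m]$. There constraint $j\le m$ excludes the interval $(j-\frac32,j)$. Hence $F$ consists of the vertex $\theta=m$. For an integer $i$, constraint $j$ changes the segment $[i,m]$ only if $j=i+1$, and then it produces $[i+1,m]$. So the procedure succeeds on $\Phi_2$ only if constraints $1,\dots,m$ occur in this order.

By (2.5), success in any ordering therefore implies success of the original instance. Conversely, suppose that the original instance succeeds. Then constraints $1,\dots,m$ leave nothing of $\Phi_1$ and only the vertex $\theta=m$ of $\Phi_2$. Applying constraint $m+1$ gives $\operatorname{conv}F$. ∎

When one pass fails, it is natural to run through the same list again. Determining how often this must be done is harder by a further exponential.

**Theorem 2.4.** *Given a program and an integer $k$ in binary, deciding whether $k$ passes in the given order produce $\operatorname{conv}F$ is 2-EXPTIME-complete. It remains so for a fixed polytope in $\mathbb R^{37}$ and a fixed number of two-term disjunctions, even if $k+1$ passes are known to suffice.*

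*Proof.* For membership, apply Theorem 2.1 to the list repeated $k$ times.

For hardness, let $\mathcal M$ decide a 2-EXPTIME-complete language. Given $w$, choose $k\ge1$, with polynomially many bits, so that $\mathcal M$ halts on $w$ within $2^k$ steps. We use variables $y\in\mathbb R^{34}$ and three counters $\sigma,\tau,\omega$. The initial upper set is $Q_0={\uparrow}(X\times\{0\})\subseteq\mathbb R^{37}$. One pass consists of the following three parts.

1. The list $S$, with $y$ replaced by $y-2\sigma\mathbf 1$ in all first terms and by $y-2\tau\mathbf 1$ in all second terms.
2. The inequalities $\omega\ge\frac12(\sigma+\tau)+1$, then $\sigma\ge\omega$, then $\tau\ge\omega$.
3. The system $Z_w$ translated by $2k\mathbf 1$, and then $\sigma+\tau\le2k$.

These disjunctions are admissible, since no counter occurs in both terms of any of them. We transfer them to $P=\hat Q_0$ by Lemma 1.3. The inequalities of part 2 have no common solution, so $F\subseteq E$. As $F$ contains the vertices of $E$, we have $\operatorname{conv}F=E$. Success therefore means that the current upper set is empty.

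Say that an upper set $Q$ is in *state* $(j,U)$ if $\sigma,\tau,\omega\ge j$ on $Q$ and

$$Q\cap\{\sigma=\tau=j\}=U\times\{(j,j)\}\times[j,\infty).$$

This slice is a face of $Q$, and adding nonnegative vectors to other points of $Q$ cannot lead into it. Hence part 1 keeps $j$ fixed and acts on $U$ as the list $S$ translated by $2j\mathbf 1$.

We claim that part 2 changes state $(j,U)$ into $(j+1,U)$. Afterwards all counters are at least $j+1$. For $y\in U$, the point $(y,j,j,j+1)$ satisfies the first inequality. Raising $\sigma$ and then $\tau$ shows that $(y,j+1,j+1,j+1)$ survives. Conversely, a surviving point with $\tau=j+1$ dominates a point that was present after the first inequality and has $\omega\le j+1$. That point in turn dominates a point of $Q$ with $\sigma+\tau\le2j$. So the $y$-part of the surviving point belongs to $U$, which proves the claim.

By induction, after part 2 of pass $j\le k$ the state is

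$$\big(j,\ 2j\mathbf 1+{\uparrow}(X^{(2^j)}\times\{0\})\big).$$

Indeed, for $j<k$ part 3 does not change this state, because the generator satisfies $y\le2k\mathbf 1$ and $Z_w$ has nonnegative data.

In pass $k$, the translated system $Z_w$ empties the slice exactly when $\mathcal M$ rejects $w$. The inequality $\sigma+\tau\le2k$ then empties the whole set exactly in that case. In pass $k+1$ the same inequality always empties it. ∎

## 3. Some Low-Dimensional Cases

We have not tried to minimize the dimensions in Section 2. Here we show that hardness begins as soon as one leaves the plane.

For $n=2$, a two-term disjunction adds at most four vertices to the current polygon. The procedure can then be carried out, and its result compared with $\operatorname{conv}F$, in polynomially many arithmetic operations and comparisons.

**Theorem 3.1.** *Let $P$ be the standard simplex in $\mathbb R^n$, and let each disjunction have at most two terms. Deciding whether the procedure succeeds in a given order is PP-hard for $n=3$, and so is both NP-hard and coNP-hard. For $n=4$ it is PSPACE-hard.*

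We use coordinates $(x,y,z)$ or $(x,y,z,w)$. For a nonempty polygon $X\subseteq[0,W]\times[0,H]$ in the $(x,y)$-plane, say that ${\uparrow}(X\times\{0\})$ *stores* the function

$$g(s)=\min\{y+sx:(x,y)\in X\},\qquad s\ge0.$$

**Lemma 3.2.** *Let $\kappa>0$, $b\ge\kappa W$ and $c\ge0$. Up to a translation and an exchange of coordinates, at most five admissible disjunctions replace the stored function $g$ by*

*(a) $\frac12\big(g(s)+g(s+\kappa)+b\big)$, if $n\ge3$;*

*(b) $\min\{g(s)+b,\ g(s+\kappa)+cs\}$, if $n=4$.*

*The new bounds on the polygon are $(W,H+2b)$ in (a) and $(W+c,H+2b)$ in (b).*

*Proof.* For (a), apply

$$z\ge y+\kappa x;\qquad(z\ge y+b\ \vee\ y\ge z);\qquad z\ge y+b/2.$$

After the first two constraints, the generator is the convex hull of the two images of $X$ given by $(x,y,y+b)$ and $(x,y+\kappa x,y+\kappa x)$. A convex combination with weight $\lambda$ on the first image has $z=y+\lambda b$. The third constraint replaces this by $z=y+b\max\{\lambda,\frac12\}$. Hence the minimum of $z+sx$ becomes

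$$\min_{0\le\lambda\le1}\big[\lambda g(s)+(1-\lambda)g(s+\kappa)+b\max\{\lambda,\tfrac12\}\big].$$

Since $0\le g(s+\kappa)-g(s)\le\kappa W\le b$, it is attained at $\lambda=\frac12$.

For (b), apply

$$z\ge y+\kappa x;\qquad w\ge x;\qquad(z\ge y+b\ \vee\ x\ge w+c).$$

In the coordinates $(x,z)$, the generator is the convex hull of the images $(x,y+b)$ and $(x+c,y+\kappa x)$ of $X$. This gives the stated function.

In both cases, finish with $y\ge H+2b$, and in case (b) also with $w\ge W$. These coordinates become constant on the generator. Translate them to zero and exchange $y$ with $z$. ∎

*Proof of Theorem 3.1.* We reduce from a form of subset sum. Let $\kappa_1,\dots,\kappa_r$ and $\tau$ be positive integers, and let each index $j$ carry a quantifier. Put $e_r(i)=1$ if $i=\tau$, and $e_r(i)=0$ otherwise. Define

$$e_{j-1}(i)=\begin{cases}\frac12\big(e_j(i)+e_j(i+\kappa_j)\big)&\text{if $j$ is existential},\\ \min\{e_j(i),e_j(i+\kappa_j)\}&\text{if $j$ is universal}.\end{cases}$$

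Then $e_0(0)>0$ if and only if the equation $\sum_j\kappa_j\varepsilon_j=\tau$ is true when the variables $\varepsilon_j\in\{0,1\}$ are quantified in order. If all quantifiers are existential, then $2^re_0(0)$ is the number of solutions.

Deciding whether $e_0(0)$ exceeds a given rational $\theta$ is PSPACE-hard in general (cf. Travers [2006]), and PP-hard in the purely existential case. Both facts follow from the usual encoding of a 3-CNF formula. For each Boolean variable write $\varepsilon+\bar\varepsilon=1$. For each clause with literals $l_1,l_2,l_3$ write $l_1+l_2+l_3+\varepsilon'+2\varepsilon''=4$, with two new variables. Combine these equations as the digits of a single equation in base 10. A satisfying assignment extends uniquely to the auxiliary variables, which are quantified existentially and last.

Choose a power of two $N$ greater than both $\tau$ and $\sum_j\kappa_j$. Applied to the orthant, the inequality $y+2Nx\ge4N^2$ stores $2N\min\{s,2N\}$, with $W=2N$. Apply Lemma 3.2(a) with $\kappa=1,2,4,\dots,N/2$ and $b=2N\kappa$. Up to a known additive constant, the stored function becomes

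$$2\sum_{j=0}^{N-1}\min\{s+j,2N\}.$$

For integers $N\le s\le2N$, its slope on $[s,s+1]$ is $2(2N-s)$. At these integers it therefore agrees with a quadratic

$$G(s)=-s^2+\beta s+\gamma,$$

where $\beta=4N+1$ and $\gamma$ is known.

For an integer $s$ with $N<s\le2N$, the minimizers of $y+sx$ form an edge whose midpoint has $x=G'(s)$. Put $s^*=N+1+\tau$. At that midpoint,

$$y+s^*x=G(s^*)+(s-s^*)^2.$$

Now apply $y+s^*x\ge G(s^*)+1$. This raises $g(s^*)$ by 1 and keeps the midpoints for all $s\ne s^*$. The new upper set is generated by the points of $X+[0,1]^2$ that satisfy the inequality, so we may take $W=2N+1$. We have obtained, for $j=r$,

$$g(N+1+i)=G(N+1+i)+e_j(i)\quad\text{for integers }0\le i\le\kappa_1+\dots+\kappa_j.\tag{3.1}$$

For $j=r,\dots,1$, apply Lemma 3.2 with

$$\kappa=\kappa_j,\qquad b=\kappa(\beta-\kappa),\qquad c=2\kappa.$$

Use (a) if $j$ is existential and (b) if it is universal. The identity

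$$G(s+\kappa)+2\kappa s=G(s)+b$$

shows that (3.1) then holds for $j-1$, with a new known quadratic of the same form. In case (a), $\beta$ decreases by $\kappa$. In case (b), $\beta$ is unchanged and $W$ increases by $2\kappa$. The difference $\beta-W$ starts at $2N$ and loses at most $2\kappa_j$ in round $j$. Thus $\beta-W\ge\kappa$ before each round, and the hypothesis $b\ge\kappa W$ holds.

Finally apply $y+(N+1)x\le G(N+1)+\theta$. By (3.1) with $j=0$, the result is empty exactly when $e_0(0)>\theta$. All coefficients, translations and bounds on the generators are computable in polynomial time. Corollary 1.4 completes the reduction. Dimension three suffices when there are no universal indices. ∎

The first stage of this construction also shows that $O(\log N)$ two-term disjunctions can turn a tetrahedron into a polytope with at least $N$ vertices. The true convex hull has only $O(\log^3N)$ vertices.

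## 4. An Integer Programming Example

In their scheduling example, Balas, Tama and Tind [1986] noted that the usual 0-1 reformulation of a disjunctive program makes the procedure succeed, although it may add nothing to the linear relaxation. We now show that this effect depends entirely on the explicit bounds on the new variables.

Let $D_j$ be $\ell_j(x)\ge0\vee\ell'_j(x)\ge0$. Choose $M>0$ with $|\ell_j|,|\ell'_j|\le M/2$ on $P$ for all $j$. Consider the system

$$x\in P,\qquad\ell_j(x)+My_j\ge0,\quad\ell'_j(x)+M(1-y_j)\ge0,\quad y_j\in\mathbb Z\qquad(j=1,\dots,m).\tag{4.1}$$

Its inequalities confine $y_j$ to the interval

$$I_j(x)=[-\ell_j(x)/M,\ 1+\ell'_j(x)/M].$$

This interval contains $\frac12$ and lies in $[-\frac12,\frac32]$. It contains an integer if and only if $x\in D_j$.

Thus every feasible $y$ is a 0-1 vector. Adding the bounds $0\le y_j\le1$ leaves the feasible set unchanged and makes the program facial, so that every ordering succeeds. Suppose instead that we omit the bounds. We start from the linear relaxation of (4.1) and impose the conditions $y_j\in\mathbb Z$ one at a time, taking a convex hull after each.

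**Theorem 4.1.** *For every ordering, the polytopes obtained in this way project onto those obtained from the disjunctions $D_j$ in the same ordering. For systems (4.1) with 36 continuous variables, deciding success in a given ordering and deciding success in some ordering are both EXPTIME-complete.*

*Proof.* Let $J$ be the set of indices not yet treated, and let $K$ be the current polytope of the disjunctive procedure. We claim that the current polytope of the integer procedure, projected onto $x$ and $(y_j)_{j\in J}$, is

$$\{(x,y_J):x\in K,\ y_j\in I_j(x)\text{ for }j\in J\}.$$

This holds at the start. Imposing $y_i\in\mathbb Z$ and projecting out $y_i$ replaces $K$ by $K\cap D_i$ and deletes $i$ from $J$. Taking the convex hull then replaces $K\cap D_i$ by $\operatorname{conv}(K\cap D_i)$. Indeed, the endpoints of each $I_j(x)$ are affine in $x$, so a convex combination for $x$ can be lifted by keeping each $y_j$ at the same relative position in its interval. This proves the claim and the first assertion.

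Apply this to the instances of Theorem 2.3, in which $F$ is a vertex $x^*$ of $P$. If the disjunctive procedure fails in an ordering, then by projection so does the integer procedure. If it succeeds, the final polytope of the integer procedure lies in the face $x=x^*$. This face is a box, so by (2.5) the procedure produces its integer hull. The two procedures therefore succeed in the same orderings.

For those instances, some ordering succeeds if and only if the listed one does. Both problems are thus EXPTIME-hard. Membership follows as in Theorems 2.1 and 2.3, with the equations $y_j=0$ and $y_j=1$ as terms. ∎

Two questions remain open. We do not know the least dimension in which success in a given order is EXPTIME-complete. Nor do we know the complexity of deciding whether every ordering succeeds.
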